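\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{The Exact Cost of Switching Among Several Inflows at a Bottleneck Entrance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar bottleneck entrance, possibly feeding a Hurwitz positive linear system. Its inflow is switched periodically among $N$ positive rates, each of which receives a prescribed share of the time. Such an inflow is known to yield less throughput than the constant inflow with the same mean. We determine the exact infimum of this loss over all laws, of any period, that switch at most $f$ times per unit time on average. For every $N$ and $f$, it is approached by time-sharing at most $N-1$ square waves whose pairs of rates are nested. We characterize all the periodic laws that attain it. For $N\ge3$, the usual cycle that serves each inflow once never does. For the ribosome flow model of any length, with a switched initiation rate and all other rates constant, we prove that the least loss is asymptotic to an explicit constant times $f^{-2}$ as $f\to\infty$.
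\end{abstract}

\begin{IEEEkeywords}
Entrainment, switched systems, switching budget, ribosome flow model, traffic systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} transport systems are fed by several sources that must take turns. A traffic light admits one road at a time to a highway. A security gate serves flights of different sizes one after another. Ribosomes attach to an mRNA molecule at a rate that depends on the stage of the cell cycle. In each case the number of changes per unit time is limited, and one would like to know how much throughput this limitation costs.

Sadeghi, Ali Al-Radhawi, Margaliot and Sontag~\cite{sadeghi} model the entrance of such a system by the \emph{bottleneck}
\begin{equation}\label{eq:bot}
\dot x(t)=\sigma(t)(1-x(t))-\lambda x(t),\qquad w(t)=\lambda x(t).
\end{equation}
Here $x\in[0,1]$ is the occupancy, $\sigma>0$ is the inflow rate, $\lambda>0$ is the exit rate, and $w$ is the outflow. The outflow may drive a positive linear system
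\begin{equation}\label{eq:lin}
\dot\zeta=A\zeta+Bw,\qquad y=C\zeta,
\end{equation}
where $A$ is Hurwitz and Metzler, $B$ is a nonnegative column, and $C$ is a nonnegative row. Eq.~\eqref{eq:bot} is also the one-site case of the ribosome flow model (RFM)~\cite{reuveni}:
\begin{equation}\label{eq:rfm}
\dot x_k=q_{k-1}-q_k,\quad k=1,\dots,n,\qquad q_k:=\lambda_kx_k(1-x_{k+1}),
\end{equation}
with $x_0\equiv1$, $x_{n+1}\equiv0$ and $\lambda_0=\sigma(t)$.

Ref.~\cite{sadeghi} shows that switching between two roads with equal green times cannot beat the constant inflow obtained by merging them. It also points out that the gap closes under arbitrarily fast switching, which is seldom practical. The optimality of the constant inflow was later extended to general inputs~\cite{katriel,radhawi}, to special cases of the RFM~\cite{ofir}, and recently by Massas and Margaliot~\cite{massas} to every RFM with periodic rates. Katriel~\cite{katriel} and Massas and Margaliot express the loss as an integral along the periodic orbit. These identities evaluate a given input, but they do not tell us how small the loss can be made with a given number of switches.

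We answer this question for~\eqref{eq:bot} with any number $N$ of roads and any prescribed green-time shares. For two roads the answer is the expected one, a square wave. For $N\ge3$ the order of service becomes an unknown, and it ranges over cyclic words of unbounded length. We show that the problem nevertheless reduces exactly to a finite concave program: the roads should be served in pairs, from the extreme rates inward. For the RFM we use this result to obtain the sharp leading term of the unavoidable loss under fast switching.

After a change of time, our problem is to minimize a negative Sobolev norm of a step function with a prescribed distribution of values and a prescribed density of jumps. Related problems arise in materials science. With two values, the optimality of regular spacing is classical~\cite{muller,renwei}. Three-valued models have been analyzed by van Gennip and Peletier~\cite{gennip}, for the values $-1,0,1$, and by Della Porta~\cite{porta}, for a three-well energy. Xu and Du~\cite{xudu} showed that cyclic patterns fail to be optimal for some parameters of a ternary copolymer model. These works use the unscreened norm that appears in our fast-switching limit. We are not aware of an earlier exact solution for arbitrarily many values.

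Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:main} states the results for the bottleneck. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:rfm} treats the cascade and the RFM.

\section{Problem Formulation for the Bottleneck System}\label{sec:form}

Fix $N\ge2$ roads with rates $0<\sigma_1<\dots<\sigma_N$, and shares $p_i>0$ with $\sum_ip_i=1$. Let $\bar\sigma:=\sum_ip_i\sigma_i$, and write $\ave$ for the mean of a periodic function.

A \emph{switching law} is a periodic step function $\sigma$, with finitely many jumps per period, that equals $\sigma_i$ for a fraction $p_i$ of the time. An \emph{arc} is a maximal interval on which $\sigma$ is constant. If a period of length $T$ contains $K$ switches, then the \emph{switching rate} is $K/T$. For $f>0$, let $B_f$ be the set of switching laws with rate at most $f$. The period is free.

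Every switching law induces a unique attracting periodic solution $x_\sigma$ of~\eqref{eq:bot}, with outflow $w_\sigma$. The constant inflow $\bar\sigma$ yields the outflow $\bar w:=\lambda\bar\sigma/(\lambda+\bar\sigma)$. As in~\cite{sadeghi}, let
\[
J(\sigma):=\ave(w_\sigma)/\bar w .
\]
Our goal is to find the periodic gain $\sup_{\sigma\in B_f}J(\sigma)$. A law is \emph{optimal in $B_f$} if it attains this supremum.

While road $i$ is served, \eqref{eq:bot} reads
\begin{equation}\label{eq:sw}
\dot x=b_i(c_i-x),
\end{equation}
with $b_i:=\lambda+\sigma_i$ and $c_i:=\sigma_i/b_i$. Note that $c_1<\dots<c_N$. Let $m_i:=p_ib_i$, and let $w_0:=\lambda\sum_ip_ic_i$, which is the throughput under infinitely slow switching.

\section{Periodic Gain of the Bottleneck System}\label{sec:main}

For $a,a'>0$, let
\begin{equation}\label{eq:h}
h(a,a'):=\frac{(1-e^{-a})(1-e^{-a'})}{1-e^{-a-a'}}=\frac{2}{\coth(a/2)+\coth(a'/2)},
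\end{equation}
and put $h:=0$ if $aa'=0$. Define
\begin{equation}\label{eq:G}
\begin{gathered}
G(f):=\max\ \sum_{i<j}(c_j-c_i)^2\,\nu_{ij}\,h\Big(\frac{m_{ij}}{\nu_{ij}},\frac{m_{ji}}{\nu_{ij}}\Big)\\
\text{subject to}\qquad \sum_{j\ne i}m_{ij}\le m_i\ \text{ for all } i,\qquad 2\sum_{i<j}\nu_{ij}\le f .
\end{gathered}
\end{equation}
All the variables are nonnegative, and a term with $\nu_{ij}=0$ is zero. The variables of the pair $(i,j)$ describe a square wave between roads $i$ and $j$. It contributes $\nu_{ij}$ cycles per unit of total time, and it uses the shares $m_{ij}/b_i$ and $m_{ji}/b_j$. The pair is \emph{active} if $m_{ij},m_{ji},\nu_{ij}>0$. A family of pairs is \emph{nested} if the intervals $[i,j]$ are totally ordered by inclusion.

The function $h$ is the harmonic mean of $\tanh(a/2)$ and $\tanh(a'/2)$, so it is concave and takes values in $[0,1]$. Hence the objective in~\eqref{eq:G} is continuous and concave.

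\begin{theorem}\label{th:value}
For every $f>0$,
\[
\sup_{\sigma\in B_f}J(\sigma)=\frac{w_0+G(f)}{\bar w}<1 .
\]
In every maximizer of~\eqref{eq:G} the active pairs are nested, so there are at most $N-1$ of them. The supremum is approached by running the corresponding square waves in long consecutive blocks, and giving each road its remaining time in a single arc.
\end{theorem}

Thus no order of service, however intricate, does better than serving the roads two at a time.

\begin{example}
For $N=2$ we have $G(f)=\frac f2(c_2-c_1)^2h(2m_1/f,2m_2/f)$. Take $\lambda=1$ and the rates $1/2$ and $3/2$ with equal shares. The bound $J\le1$ of~\cite{sadeghi} then improves to
\[
J(\sigma)\le\frac{14}{15}+\frac{16f}{225}\,h\Big(\frac3{2f},\frac5{2f}\Big)\qquad\text{for all }\sigma\in B_f,
\]
with equality for the square wave. For large $f$, the right-hand side is $1-1/(48f^2)+O(f^{-4})$.
\end{example}

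We now describe the laws that attain the supremum. For $\alpha\in[0,\infty)^N$, $v\in\R$ and any $i,j$, let
\begin{equation}\label{eq:phi}
\begin{gathered}
\ell_i^\pm(v):=c_i\pm\sqrt{\alpha_i+v^2},\qquad P_{ij}:=\ell_j^--\ell_i^+,\\
\varphi_{ij}:=2\int_0^\infty\max\{P_{ij}(v),0\}\diff v,\qquad \kappa:=\max_{i,j}\varphi_{ij}.
\end{gathered}
\end{equation}
Each $P_{ij}$ is even and strictly decreasing on $[0,\infty)$, and $\varphi_{ij}=0$ if $i\ge j$. Roads $i<j$ form a \emph{tight} pair if $\varphi_{ij}=\kappa>0$. In this case $\rho_{ij}=\rho_{ji}$ denotes the positive zero of $P_{ij}$.

\begin{theorem}\label{th:laws}
A switching law is optimal in $B_f$ if and only if its switching rate equals $f$ and there exists $\alpha\in(0,\infty)^N$ such that:
\begin{enumerate}
\item every switch is between two roads that form a tight pair;
\item every arc of a road $j$, preceded by road $i$ and followed by road $k$, has duration
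\[
\frac1{b_j}\Big(\arsinh\frac{\rho_{ij}}{\sqrt{\alpha_j}}+\arsinh\frac{\rho_{jk}}{\sqrt{\alpha_j}}\Big).
\]
\end{enumerate}
The pairs of roads between which an optimal law switches are nested and form a tree. In particular, for $N\ge3$ a law that serves each road once per period is not optimal in any $B_f$.
\end{theorem}

\begin{example}
Optimal laws can be far from unique. Let $N=3$, and pick $\alpha_2,\alpha_3>0$ with $\varphi_{23}>0$. As $\alpha_1$ increases from $\alpha_2$, $\varphi_{13}$ decreases continuously from a value above $\varphi_{23}$ to zero. Pick $\alpha_1$ such that $\varphi_{13}=\varphi_{23}$. The function $\ell_3^--\ell_2^-$ is monotone on $[0,\infty)$ and positive at both ends, so $\varphi_{12}<\varphi_{13}$. The tight pairs are therefore $(1,3)$ and $(2,3)$.

Arrange $n_1\ge1$ copies of the word $31$ and $n_2\ge1$ copies of the word $32$ in any cyclic order, with the durations in Thm.~\ref{th:laws}. The resulting shares and switching rate depend only on $n_1$ and $n_2$. For these shares and this rate, every such order is optimal.
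\end{example}

\section{Proof of Theorem~\ref{th:value}}\label{sec:proof1}

For later use, we consider~\eqref{eq:sw} with arbitrary $b_i>0$ and $c_1<\dots<c_N$, keeping $m_i=p_ib_i$ and the definitions~\eqref{eq:G} and~\eqref{eq:phi}. Given a switching law, let $b(t),c(t)$ be the current parameters and let $x$ be the periodic solution. Put $\bar c:=\sum_im_ic_i/\sum_im_i$ and
\[
R(\sigma):=\ave\big(b(c-x)^2\big),\qquad V(\sigma):=\ave\big(b(x-\bar c)^2\big),\qquad V_0:=\sum_im_i(c_i-\bar c)^2 .
\]
Periodicity gives $\ave(b(c-x)g(x))=0$ for every continuous $g$. Hence
\begin{equation}\label{eq:RV}
R(\sigma)+V(\sigma)=V_0 .
\end{equation}
For the bottleneck, $\lambda=b(1-c)$ and $\ave(b(1-x)(c-x))=0$, so
\begin{equation}\label{eq:wR}
\ave(w_\sigma)-w_0=\ave\big(b(1-c)(x-c)\big)=R(\sigma).
\end{equation}
Also $\bar w-w_0=\bar c(1-\bar c)\sum_im_i-\sum_im_ic_i(1-c_i)=V_0$. Thus the loss $\bar w-\ave(w_\sigma)$ equals $V(\sigma)$, which is Katriel's identity~\cite{katriel}. The main step is the following result.

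\begin{proposition}\label{pr:gen}
For any $b_i>0$ and $c_1<\dots<c_N$, we have $\sup_{\sigma\in B_f}R(\sigma)=G(f)<V_0$. The active pairs of every maximizer of~\eqref{eq:G} are nested.
\end{proposition}

We use the time $\tau$ defined by $\diff\tau=b\diff t$, and a prime denotes $\diff/\diff\tau$. Then $x'=c-x$, and during one period road $i$ is served for $\tau$-time $Tm_i$. Integrals with respect to $\tau$ are over one period.

\subsection{A Bound for Arbitrary Switching Laws}

We need two auxiliary results. The first replaces the occupancy by a variable in which all pairs of roads have the same center of symmetry.

\begin{lemma}\label{le:var}
We have
\begin{equation}\label{eq:var}
TR(\sigma)=\max_s\int\big(2cs'-(s')^2-s^2\big)\diff\tau ,
\end{equation}
where $s$ ranges over the Lipschitz functions with the period of the law.
\end{lemma}
\begin{proof}
Let $u$ be the periodic solution of $u'=u-c$. Put $s_*:=(x-u)/2$ and $o:=(x+u)/2$. Then $s_*'=c-o$ and $o'=-s_*$. Integration by parts gives $\int cs'\diff\tau=\int(s_*'s'+s_*s)\diff\tau$. The integral in~\eqref{eq:var} is therefore
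\[
\int\big((s_*')^2+s_*^2\big)\diff\tau-\int\big((s'-s_*')^2+(s-s_*)^2\big)\diff\tau .
\]
Since $c-x=s_*'-s_*$ and $\int s_*s_*'\diff\tau=0$, the first term is $\int(c-x)^2\diff\tau=TR(\sigma)$.
\end{proof}

The second lemma handles all orders of service at once.

\begin{lemma}\label{le:comb}
Fix $\alpha\in[0,\infty)^N$. Let $r_1,\dots,r_K$ be roads and let $s_1,\dots,s_K\in\R$, with indices taken modulo $K$. Then
\begin{equation}\label{eq:comb}
2\sum_{k=1}^K\Big(c_{r_k}(s_k-s_{k-1})-\Big|\int_{s_{k-1}}^{s_k}\sqrt{\alpha_{r_k}+v^2}\diff v\Big|\Big)\le K\kappa .
\end{equation}
If $\kappa>0$ and equality holds, then for every $k$ the roads $r_k,r_{k+1}$ form a tight pair, $|s_k|=\rho_{r_kr_{k+1}}$, and $s_ks_{k+1}<0$.
\end{lemma}
\begin{proof}
The left-hand side of~\eqref{eq:comb} equals
\begin{equation}\label{eq:levels}
2\int_\R\Big(\sum_{k:\,s_{k-1}<v<s_k}\ell^-_{r_k}(v)-\sum_{k:\,s_k<v<s_{k-1}}\ell^+_{r_k}(v)\Big)\diff v .
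\end{equation}
Ignore the finitely many levels $v\in\{0,s_1,\dots,s_K\}$. For $v>0$, a \emph{run at level $v$} is a maximal cyclic interval of indices $E=\{k,\dots,l\}$ on which $s>v$, other than the set of all indices. Step $k$ crosses the level upward and step $l+1$ crosses it downward. Every crossing belongs to exactly one run in this way. So the integrand in~\eqref{eq:levels} is the sum of $P_{r_{l+1}r_k}(v)$ over the runs at level $v$. For $v<0$, define runs by the condition $s<v$. Each of these contributes $P_{r_kr_{l+1}}(v)$.

Now group the contributions according to the index set $E$. The levels at which $E$ is a run form an interval $I_E$ on one side of zero, and $E$ contributes the same function $P_{ij}$ at all of them. Its total contribution is
\begin{equation}\label{eq:run}
2\int_{I_E}P_{ij}(v)\diff v\le\varphi_{ij}\le\kappa .
\end{equation}

It remains to count the distinct sets $E$. If $E$ is a run at a positive level, choose $k\in E$ with $s_k$ least. Then $E$ is the maximal cyclic interval around $k$ on which $s\ge s_k$, so $k$ determines $E$. There are thus at most $\#\{k:s_k>0\}$ such sets. Similarly, at most $\#\{k:s_k<0\}$ sets are runs at negative levels. This proves~\eqref{eq:comb}.

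Suppose that $\kappa>0$ and equality holds. Then there are exactly $K$ sets $E$, and~\eqref{eq:run} is an equality for each of them. So the corresponding pair is tight, and $I_E$ has endpoints $0$ and $\pm\rho_{ij}$. Since $I_E$ reaches zero, $E$ is a maximal cyclic interval on which $s$ has a fixed strict sign. The $K$ sets are therefore disjoint, so each is a singleton $\{k\}$. It follows that the signs alternate, and that $I_{\{k\}}$ has endpoints $0$ and $s_k$.
\end{proof}

\begin{proposition}\label{pr:dual}
For every $\alpha\in[0,\infty)^N$ and every $\sigma\in B_f$, we have $R(\sigma)\le\sum_i\alpha_im_i+f\kappa$.
\end{proposition}
\begin{proof}
Let $s$ be the maximizer in~\eqref{eq:var}. Let $r_k$ be the road of the $k$th arc, let $s_k$ be the value of $s$ at the end of that arc, and put $\alpha(\tau):=\alpha_{r_k}$ on it. We use the arithmetic--geometric mean inequality, in the manner familiar from the theory of phase transitions~\cite{modica}:
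\begin{align}
T\Big(R(\sigma)-\sum_i\alpha_im_i\Big)&=\int\big(2cs'-(s')^2-s^2-\alpha(\tau)\big)\diff\tau\nonumber\\
&\le2\int\Big(cs'-|s'|\sqrt{\alpha(\tau)+s^2}\Big)\diff\tau .\label{eq:amgm}
\end{align}
On the $k$th arc,
\begin{equation}\label{eq:tri}
\int_{\text{arc }k}|s'|\sqrt{\alpha_{r_k}+s^2}\diff\tau\ge\Big|\int_{s_{k-1}}^{s_k}\sqrt{\alpha_{r_k}+v^2}\diff v\Big| .
\end{equation}
By Lemma~\ref{le:comb}, \eqref{eq:amgm} is at most $K\kappa\le Tf\kappa$.
\end{proof}

\subsection{Sharpness of the Bound}

\begin{lemma}\label{le:two}
Fix $i<j$ and let $\Delta:=c_j-c_i$. For the square wave that serves roads $i$ and $j$ for $\tau$-times $a$ and $a'$, the integral of $(c-x)^2$ over one cycle of the periodic solution is $\Delta^2h(a,a')$. Furthermore, for all $\alpha_i,\alpha_j\ge0$,
\begin{equation}\label{eq:leg}
\sup_{a,a'\ge0}\big(\Delta^2h(a,a')-\alpha_ia-\alpha_ja'\big)=2\varphi_{ij}.
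\end{equation}
\end{lemma}
\begin{proof}
Solving the two linear equations shows that $x$ rises by $\Delta h(a,a')$ on road $j$, and falls by the same amount on road $i$ (see~\cite[Lemma~5]{sadeghi}). Hence $\int(c-x)^2\diff\tau=\int cx'\diff\tau=\Delta^2h(a,a')$. Applying Prop.~\ref{pr:dual} to the system with only these two roads gives ``$\le$'' in~\eqref{eq:leg}.

The reverse inequality is clear if $\varphi_{ij}=0$. Suppose that $\varphi_{ij}>0$ and $\alpha_i,\alpha_j>0$. Let $\rho$ be the positive zero of $P_{ij}$, and define $a,a'$ by
\[
\rho=\sqrt{\alpha_i}\sinh(a/2)=\sqrt{\alpha_j}\sinh(a'/2).
\]
Then $\Delta=\rho\coth(a/2)+\rho\coth(a'/2)$, so $\Delta^2h(a,a')=2\rho\Delta$. Since
\[
\int_0^\rho\sqrt{\alpha_i+v^2}\diff v=\frac\rho2\sqrt{\alpha_i+\rho^2}+\frac{\alpha_ia}4,
\]
and similarly for $j$, we obtain $2\varphi_{ij}=2\rho\Delta-\alpha_ia-\alpha_ja'$, as required. The case $\alpha_i\alpha_j=0$ follows by a limit, because the left-hand side of~\eqref{eq:leg} is nonincreasing in $\alpha$ and the right-hand side is continuous.
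\end{proof}

We first show that $\sup_{B_f}R\ge G(f)$. Fix a maximizer of~\eqref{eq:G}. It has an active pair, since $G(f)>0$. For large $T$ and each active pair, let $n_{ij}:=\lfloor T\nu_{ij}\rfloor-N$, and form a block of $n_{ij}$ square-wave cycles with $\tau$-times $Tm_{ij}/n_{ij}$ and $Tm_{ji}/n_{ij}$. Concatenate the blocks, and then serve each road for whatever remains of its time $Tp_i$. This is one period of a law with at most $2\sum n_{ij}+N\le fT$ switches.

Within a block, $x$ approaches the periodic solution of the square wave like $e^{-\tau}$, and both lie in $[c_1,c_N]$. By Lemma~\ref{le:two}, the block contributes
\[
n_{ij}(c_j-c_i)^2h(Tm_{ij}/n_{ij},Tm_{ji}/n_{ij})+O(1)
\]
to $TR(\sigma)$. The remaining arcs contribute a nonnegative amount. Letting $T\to\infty$ gives $\sup_{B_f}R\ge G(f)$.

For the converse, note that the concave program~\eqref{eq:G} is strictly feasible. It therefore has Lagrange multipliers~\cite[Thm.~28.2]{rock}: there exist $\alpha\in[0,\infty)^N$ and $\beta\ge0$ such that
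\[
\sum_i\alpha_im_i+\beta f+\sum_{i<j}\Big[(c_j-c_i)^2\nu_{ij}h\Big(\frac{m_{ij}}{\nu_{ij}},\frac{m_{ji}}{\nu_{ij}}\Big)-\alpha_im_{ij}-\alpha_jm_{ji}-2\beta\nu_{ij}\Big]\le G(f)
\]
for all nonnegative values of the variables. Each bracket is positively homogeneous and bounded above, so it is nonpositive. By~\eqref{eq:leg}, this implies that $\kappa\le\beta$. Setting all the variables to zero now gives
\begin{equation}\label{eq:strong}
\sum_i\alpha_im_i+f\kappa\le G(f).
\end{equation}
Together with Prop.~\ref{pr:dual}, this proves that $\sup_{B_f}R=G(f)$.

We record three further facts about $G$ and this multiplier $\alpha$.
\begin{itemize}
\item $G$ is strictly increasing. Indeed, $\nu h(m/\nu,m'/\nu)$ is the harmonic mean of $\nu\tanh(m/(2\nu))$ and $\nu\tanh(m'/(2\nu))$, and both increase strictly with $\nu$ when $m,m'>0$.
\item $\kappa>0$. Otherwise Prop.~\ref{pr:dual} and~\eqref{eq:strong} would give $G(2f)\le\sum_i\alpha_im_i\le G(f)$.
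\item Every active pair of a maximizer is tight. Indeed, \eqref{eq:leg} and~\eqref{eq:strong} give
\[
G(f)\le\sum_{i<j}(\alpha_im_{ij}+\alpha_jm_{ji}+2\varphi_{ij}\nu_{ij})\le\sum_i\alpha_im_i+f\kappa\le G(f),
\]
so $\varphi_{ij}=\kappa$ whenever $\nu_{ij}>0$.
\end{itemize}

Finally, let $d_i:=c_i-\bar c$, and let $\tilde m_i\ge0$ be the part of $m_i$ that is not used by the active pairs of a maximizer. Splitting each $m_{ij}d_i^2+m_{ji}d_j^2$ into a squared mean and a variance gives
\begin{align}
V_0-G(f)={}&\sum_i\tilde m_id_i^2+\sum_{\rm active}\frac{(m_{ij}d_i+m_{ji}d_j)^2}{m_{ij}+m_{ji}}\nonumber\\
&+\sum_{\rm active}(d_j-d_i)^2\Big(\frac{m_{ij}m_{ji}}{m_{ij}+m_{ji}}-\nu_{ij}h\Big(\frac{m_{ij}}{\nu_{ij}},\frac{m_{ji}}{\nu_{ij}}\Big)\Big).\label{eq:dec}
\end{align}
Since $\coth(a/2)>2/a$, we have $h(a,a')<aa'/(a+a')$. Every term in the last sum is therefore positive, and $G(f)<V_0$.

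\subsection{Nesting of the Pairs}

\begin{lemma}\label{le:nest}
For every $\alpha\in[0,\infty)^N$, the tight pairs are nested.
\end{lemma}
\begin{proof}
Otherwise there are tight pairs $(i,j)$ and $(k,l)$ with $i<k$ and $j<l$. Let $\rho:=\rho_{ij}$, $\tilde\rho:=\rho_{kl}$, $D:=\ell_l^--\ell_j^-$ and $\tilde D:=\ell_k^+-\ell_i^+$. Then
\begin{equation}\label{eq:swap}
P_{il}=P_{ij}+D=P_{kl}+\tilde D,\qquad P_{kj}=P_{kl}-D=P_{ij}-\tilde D .
\end{equation}
If $\alpha_l\le\alpha_j$, then $D>0$ and $\varphi_{il}>\kappa$, which is impossible. So $\alpha_l>\alpha_j$, and $D$ is strictly increasing on $[0,\infty)$. In the same way $\alpha_i>\alpha_k$, and $\tilde D$ is strictly increasing.

For every $t>0$, both $2\int_0^tP_{il}$ and $2\int_0^tP_{kj}$ are at most $\kappa=2\int_0^\rho P_{ij}=2\int_0^{\tilde\rho}P_{kl}$. By~\eqref{eq:swap},
\[
\int_0^\rho D\le0\le\int_0^{\tilde\rho}D,\qquad \int_0^{\tilde\rho}\tilde D\le0\le\int_0^\rho\tilde D .
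\]
The running average of a strictly increasing function is strictly increasing. The first chain thus gives $\rho\le\tilde\rho$, and the second gives $\tilde\rho\le\rho$. Hence $\int_0^\rho D=0$ and $D(\rho)>0$. But then $2\int_0^\rho P_{il}=\kappa$ and $P_{il}(\rho)>0$, so $\varphi_{il}>\kappa$. This is a contradiction.
\end{proof}

This completes the proof of Prop.~\ref{pr:gen}. Nested pairs have distinct values of $j-i$, so there are at most $N-1$ of them. Thm.~\ref{th:value} now follows from~\eqref{eq:wR} and $\bar w=w_0+V_0$.

\section{Proof of Theorem~\ref{th:laws}}\label{sec:proof2}

\subsection{Necessity}

Let $\sigma$ be optimal in $B_f$. Its switching rate equals $f$, because $G$ is strictly increasing. Take $\alpha$ as in~\eqref{eq:strong}, so that $\kappa>0$. Then equality holds throughout the proof of Prop.~\ref{pr:dual}.

Equality in~\eqref{eq:amgm} gives $|s'|=\sqrt{\alpha(\tau)+s^2}$ almost everywhere. Equality in~\eqref{eq:tri} shows that $s$ is monotone on each arc. Equality in Lemma~\ref{le:comb} gives condition~1). It also shows that, on an arc of road $j$ between roads $i$ and $k$, the function $s$ moves from $\mp\rho_{ij}$ to $\pm\rho_{jk}$.

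If $\alpha_j=0$, then $|s'|=|s|$ on this arc, and $s$ cannot reach zero. Since every road is served, $\alpha\in(0,\infty)^N$. The $\tau$-time of the arc is
\[
\int_{-\rho_{ij}}^{\rho_{jk}}\frac{\diff v}{\sqrt{\alpha_j+v^2}},
\]
and dividing by $b_j$ gives condition~2).

The pairs used by $\sigma$ are nested by Lemma~\ref{le:nest}. In any nonempty nested family, the widest pair has an endpoint that belongs to no other pair of the family. So these pairs contain no cycle. They connect all the roads, and hence they form a tree. If $N\ge3$, then a law that serves each road once per period switches along a cycle, and so it is not optimal.

\subsection{Sufficiency}

Suppose that $\sigma$ has rate $f$ and satisfies 1) and 2). By Lemma~\ref{le:nest}, no road is the upper member of one tight pair and the lower member of another. So the arcs alternate between upper and lower roads.

By condition~2), there is a continuous periodic function $s$ with $s'=\sqrt{\alpha(\tau)+s^2}$ on upper roads, $s'=-\sqrt{\alpha(\tau)+s^2}$ on lower roads, and $|s|=\rho_{ij}$ at every switch between $i$ and $j$. It has one zero in each arc. For this $s$, the two integrals in~\eqref{eq:amgm} are equal. Cut every arc at the zero of $s$. The two pieces adjacent to a switch between roads $i<j$ contribute $2\int_0^{\rho_{ij}}P_{ij}=\kappa$.

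Lemma~\ref{le:var} now gives $R(\sigma)\ge\sum_i\alpha_im_i+f\kappa$. By Prop.~\ref{pr:dual}, $\sigma$ is optimal in $B_f$. This completes the proof of Thm.~\ref{th:laws}.

\section{Periodic Gain of the Cascade System and of the RFM}\label{sec:rfm}

Averaging~\eqref{eq:lin} along a periodic solution gives $\ave(y)=H(0)\ave(w)$, where $H(0):=-CA^{-1}B\ge0$ (see~\cite[Prop.~9]{sadeghi}). Thm.~\ref{th:value} therefore carries over to the cascade.

\begin{corollary}
For the cascade of~\eqref{eq:bot} and~\eqref{eq:lin}, $\sup_{\sigma\in B_f}\ave(y_\sigma)=H(0)(w_0+G(f))$ for every $f>0$.
\end{corollary}

In the RFM the downstream sites act back on the entrance, so this reduction is not available. Fix constant rates $\lambda_1,\dots,\lambda_n>0$. For the constant initiation rate $\bar\sigma$, the RFM has a unique equilibrium $e\in(0,1)^n$~\cite{tuller}, at which all the flows $q_k$ equal the same value $\bar q$. Along the periodic solution induced by a switching law, let $J(\sigma):=\ave(q_n)/\bar q$. Following~\cite{massas}, define positive weights by
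\begin{equation}\label{eq:mu}
\mu_k=\mu_{k-1}\frac{e_k}{1-e_k},\quad k=1,\dots,n,\qquad \sum_{k=0}^n\mu_k=1 .
\end{equation}

From here on, let $d_i:=\sigma_i-\bar\sigma$. Take an interval of length $\sum_{d_i<0}p_i|d_i|=\sum_{d_j>0}p_jd_j$. Divide it, from left to right, into pieces of lengths $p_1|d_1|,p_2|d_2|,\dots$, one for each road below the mean. Divide it again into pieces of lengths $p_Nd_N,p_{N-1}d_{N-1},\dots$, one for each road above the mean. For $d_i<0<d_j$, let $\theta_{ij}$ be the length of the overlap of the pieces of $i$ and $j$. This is the known monotone decomposition of a zero-mean distribution into two-point distributions (see~\cite{pinelis}). Define
\[
t_{ij}:=\frac1{|d_i|}+\frac1{d_j},\qquad \Gamma:=\frac13\Big(\sum_{d_i<0<d_j}\theta_{ij}\,t_{ij}^{1/3}\Big)^3 .
\]

\begin{theorem}\label{th:rfm}
Consider the RFM~\eqref{eq:rfm} with any $n\ge1$, constant rates $\lambda_1,\dots,\lambda_n>0$, and the switched initiation rate $\lambda_0=\sigma(t)$. Then
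\[
\lim_{f\to\infty}f^2\Big(1-\sup_{\sigma\in B_f}J(\sigma)\Big)=\frac{\mu_0}{e_1}\,\Gamma .
\]
\end{theorem}

The factor $\Gamma$ depends only on the inflow rates and their shares. The chain enters only through $\mu_0/e_1$, which equals $\lambda/\bar\sigma$ for the bottleneck.

\subsection{Preliminaries}

The RFM is cooperative, and its vector field is nondecreasing in $\sigma$. So the box $X\subset(0,1)^n$ between the equilibria for $\sigma_1$ and $\sigma_N$ is forward invariant and contains $e$. On $X$, the Jacobian is an irreducible Metzler matrix whose column sums are nonpositive and not all zero. Hence it is Hurwitz at $e$, and the period map of any switching law is a strict $\ell^1$ contraction of $X$ (cf.~\cite{entrain}). In particular, the periodic solution lies in $X$.

Let $L(\sigma):=\bar q-\ave(q_n)$. Put $e_0:=1$, $e_{n+1}:=0$, and
\[
\Psi(a,a'):=\frac1{aa'}+a+a'-3,\qquad \Psi_k:=\Psi\Big(\frac{x_k}{e_k},\frac{1-x_{k+1}}{1-e_{k+1}}\Big).
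\]
The dissipation identity of Massas and Margaliot~\cite[Prop.~7]{massas} can be written as
\begin{equation}\label{eq:diss}
L(\sigma)=\sum_{k=0}^n\mu_k\ave(q_k\Psi_k).
\end{equation}
It is stated there for continuous rates, so we verify it in our setting. By~\eqref{eq:mu},
\[
\sum_{k=0}^n\mu_kq_k\Psi_k=\sum_{k=0}^n\mu_k\big(\lambda_ke_k(1-e_{k+1})-q_k\big)-\sum_{k=1}^n\frac{\mu_k}{e_k}(x_k-e_k)\dot x_k .
\]
The last sum has mean zero, and all the $q_k$ have the same mean. This gives~\eqref{eq:diss}.

Since $\Psi_0$ depends only on $x_1$ and $q_0-q_1=\dot x_1$, we may replace $q_0$ by $q_1$ in~\eqref{eq:diss}. Thus
\begin{equation}\label{eq:Q}
L(\sigma)=\ave(Q(x)),\qquad Q:=\mu_0q_1\Psi_0+\sum_{k=1}^n\mu_kq_k\Psi_k ,
\end{equation}
where the smooth function $Q$ does not involve $\sigma(t)$. By the arithmetic--geometric mean inequality, $Q>0$ on $(0,1)^n\setminus\{e\}$. The quadratic part of $\Psi(1+a,1+a')$ is $a^2+aa'+(a')^2$. Hence $Q(e+\xi)=\xi^T\Pi\xi+O(|\xi|^3)$, where $\Pi$ is positive definite and
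\begin{equation}\label{eq:Pi}
(1-e_1)^2\,\Pi_{11}=\bar q\Big(\mu_0+\mu_1\frac{(1-e_1)^2}{e_1^2}\Big)=\frac{\bar q\mu_0}{e_1}.
\end{equation}
By compactness, there is $\gamma_0>0$ such that $Q(x)\ge\gamma_0|x-e|^2$ on $X$. Below, $\mathbf u:=(1,0,\dots,0)^T$, and $\|\cdot\|$ is the root-mean-square norm over a period.

\subsection{Lower Bound on the Loss}

\begin{lemma}\label{le:filter}
Fix $\Lambda>0$, and let $z$ be the periodic solution of $\dot z=-\Lambda z+\sigma-\bar\sigma$. Then
\[
\liminf_{f\to\infty}f^2\inf_{\sigma\in B_f}\|z\|^2\ge\Gamma .
\]
\end{lemma}
\begin{proof}
The function $\Lambda z$ solves~\eqref{eq:sw} with $b_i=\Lambda$ and $c_i=d_i$. For these parameters, $\bar c=0$, $m_i=\Lambda p_i$ and $V=\Lambda^3\|z\|^2$. By~\eqref{eq:RV} and Prop.~\ref{pr:gen}, $\inf_{B_f}V$ is given by~\eqref{eq:dec}.

We may assume that the lower limit is finite. Take a sequence $f\to\infty$ that realizes it, along which the set of active pairs is fixed and each $m_{ij}$ converges to a limit $m_{ij}^*$. All the terms in~\eqref{eq:dec} tend to zero. So $\tilde m_id_i\to0$, and $m_{ij}^*d_i+m_{ji}^*d_j=0$ for every active pair. Both products vanish unless $d_i<0<d_j$.

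Put $\theta_{ij}^*:=m_{ij}^*|d_i|/\Lambda=m_{ji}^*d_j/\Lambda$ for active pairs with $d_i<0<d_j$, and $\theta^*_{ij}:=0$ otherwise. The array $\theta^*$ has row sums $p_i|d_i|$, column sums $p_jd_j$, and nested support. These properties force $\theta^*=\theta$. Indeed, if $\theta_{1N}^*<\min\{p_1|d_1|,p_Nd_N\}$, then the support contains pairs $(1,j)$ and $(k,N)$ with $j<N$ and $k>1$, and these are not nested. So this entry exhausts its row or its column, and we continue by induction.

Consider a pair with $\theta_{ij}>0$. Its term in the last sum of~\eqref{eq:dec} tends to zero, so the strict inequality $h(a,a')<aa'/(a+a')$ forces $\nu_{ij}\to\infty$. By~\eqref{eq:h},
\[
h(a,a')=\frac{aa'}{a+a'}\Big(1-\frac{aa'}{12}(1+o(1))\Big)\qquad\text{as }a,a'\to0 .
\]
The term therefore equals
\[
(1+o(1))\frac{(d_j-d_i)^2m_{ij}^2m_{ji}^2}{12(m_{ij}+m_{ji})\nu_{ij}^2}=(1+o(1))\frac{\Lambda^3\theta_{ij}^3t_{ij}}{12\nu_{ij}^2}.
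\]
H\"older's inequality and $\sum\nu_{ij}\le f/2$ give
\[
\sum\frac{\theta_{ij}^3t_{ij}}{12\nu_{ij}^2}\ge\frac{\big(\sum\theta_{ij}t_{ij}^{1/3}\big)^3}{12\big(\sum\nu_{ij}\big)^2}\ge\frac{\Gamma}{f^2},
\]
where the sums are over the pairs with $\theta_{ij}>0$. This proves the lemma.
\end{proof}

Fix $\varepsilon\in(0,1)$. Choose a smooth cutoff $0\le\chi\le1$, equal to one near $e$, whose support is so small that
\[
\Phi(x):=\sqrt{1-\varepsilon}\,\chi(x)\,\Pi^{1/2}(x-e)
\]
satisfies $|\Phi|^2\le Q$. Write the RFM as $\dot x=F(x)+(\sigma-\bar\sigma)(1-x_1)\mathbf u$, where $F(e)=0$. Along the periodic solution,
\begin{equation}\label{eq:Phi}
\frac{\diff}{\diff t}\Phi(x)=(\sigma-\bar\sigma)g+\omega,\qquad g:=\sqrt{1-\varepsilon}\,(1-e_1)\Pi^{1/2}\mathbf u,
\end{equation}
where $|\omega|\le\gamma_1|x-e|$ and $\gamma_1$ does not depend on the law.

Apply $(\diff/\diff t+\Lambda)^{-1}$ to~\eqref{eq:Phi}. On periodic functions this operator has norm at most $1/\Lambda$, and its product with $\diff/\diff t$ has norm at most one. By~\eqref{eq:Q},
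\[
|g|\,\|z\|\le\|\Phi(x)\|+\frac{\|\omega\|}{\Lambda}\le\Big(1+\frac{\gamma_1}{\Lambda\sqrt{\gamma_0}}\Big)\sqrt{L(\sigma)} .
\]
By~\eqref{eq:Pi}, $|g|^2=(1-\varepsilon)\bar q\mu_0/e_1$. Apply Lemma~\ref{le:filter}, then let $\Lambda\to\infty$, and then let $\varepsilon\to0$. This gives
\[
\liminf_{f\to\infty}f^2\inf_{\sigma\in B_f}L(\sigma)\ge\frac{\bar q\mu_0}{e_1}\,\Gamma .
\]

\subsection{A Matching Construction}

\begin{lemma}\label{le:avg}
Fix a switching law $\sigma$, and let $S$ be the primitive of $\sigma-\bar\sigma$ with mean zero. Then the law $\sigma^f(t):=\sigma(ft)$ satisfies
\[
\lim_{f\to\infty}f^2L(\sigma^f)=\frac{\bar q\mu_0}{e_1}\ave(S^2).
\]
\end{lemma}
\begin{proof}
This is an averaging argument (cf.~\cite[Ch.~10]{khalil}). Use the coordinates $\xi_1:=-\log\frac{1-x_1}{1-e_1}$ and $\xi_k:=x_k-e_k$ for $k\ge2$. Then $\dot\xi=\tilde F(\xi)+(\sigma^f-\bar\sigma)\mathbf u$, where $\tilde F(0)=0$ and $M:=D\tilde F(0)$ is Hurwitz. The function $\eta:=\xi-f^{-1}S(ft)\mathbf u$ satisfies
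\[
\dot\eta=M\eta+f^{-1}S(ft)M\mathbf u+O(|\eta|^2+f^{-2}).
\]
A quadratic Lyapunov function for $M$ shows that the solution starting at $x=e$ has $\eta=O(f^{-1})$ uniformly in $t\ge0$. The same then holds for the periodic solution, to which it converges. For the periodic solution,
\[
\eta(t)=f^{-1}\int_0^\infty S(f(t-r))\exp(Mr)M\mathbf u\diff r+O(f^{-2})=O(f^{-2}),
\]
where the last step integrates by parts and uses that $S$ has a bounded primitive. Hence $x=e+(1-e_1)f^{-1}S(ft)\mathbf u+O(f^{-2})$. The claim follows from~\eqref{eq:Q} and~\eqref{eq:Pi}.
\end{proof}

If $\sigma\in B_1$ then $\sigma^f\in B_f$. So it remains to find laws in $B_1$ with $\ave(S^2)$ arbitrarily close to $\Gamma$. Let $Z:=\sum\theta_{ij}t_{ij}^{1/3}$. For large $T$ and each pair with $\theta_{ij}>0$, put
\[
\nu_{ij}:=\frac{\theta_{ij}t_{ij}^{1/3}}{2Z},\qquad n_{ij}:=\lfloor T\nu_{ij}\rfloor-1,\qquad \delta_{ij}:=\frac{T\theta_{ij}}{n_{ij}} .
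\]
Repeat the following cycle $n_{ij}$ times: serve road $j$ while $S$ rises from $0$ to $\delta_{ij}/2$, then road $i$ while it falls to $-\delta_{ij}/2$, and then road $j$ until it returns to $0$. This block has $2n_{ij}+1$ arcs and lasts $T\theta_{ij}t_{ij}$. Concatenate the blocks. If some road has $d_k=0$, append one arc of that road, of duration $Tp_k$.

The resulting law has period $T$, the prescribed shares, and at most $T$ switches per period. On each block, $S$ is uniformly distributed over $[-\delta_{ij}/2,\delta_{ij}/2]$. So $\ave(S)=0$, and as $T\to\infty$,
\[
\ave(S^2)=\sum\frac{\theta_{ij}t_{ij}\delta_{ij}^2}{12}\to\sum\frac{\theta_{ij}^3t_{ij}}{12\nu_{ij}^2}=\frac{Z^3}3=\Gamma .
\]
This completes the proof of Thm.~\ref{th:rfm}.

\begin{example}
Take the three rates $\bar\sigma-\varepsilon$, $\bar\sigma$, $\bar\sigma+\varepsilon$, with $0<\varepsilon<\bar\sigma$ and equal shares. Then $\Gamma=2\varepsilon^2/81$. The cycle that serves each road for one unit of time has $\ave(S^2)=\varepsilon^2/9$, in either order. By Lemma~\ref{le:avg} and Thm.~\ref{th:rfm}, as $f\to\infty$ the usual cycle loses $9/2$ times as much throughput as is necessary at the same switching rate. This holds for every length of the chain and all constant downstream rates.
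\end{example}

\section{Conclusion}

We found the best possible improvement of the inequality $J\le1$ for a bottleneck whose inflow is switched among finitely many rates, with prescribed shares and a bounded average switching rate. The roads should be served in nested pairs, and a cycle that serves each of three or more roads once is never optimal. For the RFM with a switched initiation rate, nested pairing gives the exact leading term of the loss under fast switching.

Two questions remain open. For $n\ge2$ our result is only asymptotic, and we do not know whether square waves are exactly optimal at a finite switching rate, even for two roads. Also, our budget limits only the average number of switches. It would be useful to know how the answer changes under a minimal green time, or under a bound on how long a road may wait.

\end{document}
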